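# Honest Error Bounds for Spillovers from Factor-induced Constraints with Random Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent factor structure in the regressors implies linear constraints on spillover effects, which Dong and Yao impose on LASSO to sharpen its $L_2$ error bound. This paper withholds the constraints and uses their violation to compute an error bound from the data. There are $N$ regressors, $T=o(N)$ periods, and a fixed number of factors whose strength index $\nu$ satisfies $N^\nu=o(T)$. The idiosyncratic shocks are weakly dependent and contain an independent Gaussian component. If the loadings are centered Gaussian and independent of the spillovers and errors, our confidence ball has asymptotic coverage, on average over the loadings, for every coefficient vector, sparse or not. With Gaussian shocks and errors and $s=o(T/\log N)$ spillovers, its squared radius is of order $(s\log N+N^\nu)/T$. Strong factors ($\nu=0$) thus remove the known $T^{-1/2}$ barrier. A lower bound shows that, with suitable tuning, the radius is optimal including its constant in an isotropic Gaussian benchmark. For strong factors and very sparse spillovers, a systematic part in the loadings raises the optimal order to $s^2\log N/T$. For fixed loadings the barrier remains.

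**Keywords:** Factor analysis, Honest confidence sets, LASSO, Lower bounds

**JEL:** C12, C13, C23, C38

## 1 Introduction

When the pattern of spillovers is unobserved and the panel is short, each unit has more potential sources of spillovers than there are periods. A common remedy is to assume that only $s$ of the $N$ sources matter and to apply LASSO, as in Manresa (2013).

Dong and Yao observe that $r$ latent factors in the regressors imply $r$ linear constraints on the spillovers. By imposing them, they obtain an $L_2$ error bound whose leading term, for strong factors, has $\max\{\sqrt{s-r},\sqrt r\}$ in the role of $\sqrt s$. This bound depends on $s$ and on a restricted eigenvalue, neither of which is known. We ask how far the constraints can improve a bound that is computed from the data and remains valid when sparsity fails. Such a bound is an honest confidence ball in the sense of Li (1989).

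Existing results on this problem are mostly negative. With known error variance, Nickl and van de Geer (2013) attain squared radius $s\log N/T+T^{-1/2}$. They also show that the second term cannot be removed for independent Gaussian regressors with $N\ge T$. Cai and Guo (2018) rule out adaptive confidence intervals for the loss when the error variance and design covariance are unknown. Other work restricts the parameter space (Carpentier, 2015), weakens the norm (Xie, 2023), or retains the $T^{-1/2}$ term (Zhou et al., 2019).

We fit LASSO after removing the estimated factors, and then measure how much the fit violates the constraints. If the loadings are random, the violation is a random projection of the estimation error, observed with high precision. Our results concern fixed $r$, $T=o(N)$, and loadings of size $N^{-\nu/2}$ with $N^\nu=o(T)$.

1. If the loadings and the weakly dependent idiosyncratic shocks contain independent Gaussian components, the violation yields a ball that is honest over all of $\mathbb R^N$. The regression errors are arbitrary, apart from being independent of these components (Theorem 1).
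2. With centered loadings, Gaussian shocks and errors, and $s\log N=o(T)$, the term $T^{-1/2}$ is replaced by $N^\nu/T$ (Theorem 2). The new term is of smaller order exactly when $N^\nu T^{-1/2}\to0$, the factor strength condition of Dong and Yao.
3. In an isotropic Gaussian benchmark with error variance $\sigma^2$, we find the optimal radius exactly (Theorem 3). At coverage $1-\alpha$ and for $p>\alpha$, the smallest worst-case $p$-quantile of the squared radius is asymptotically
$$\frac{q_p}{q_\alpha}\cdot\frac{\sigma^2\{2s\log(N/s)+N^\nu\}}{T},$$
where $q_p$ is the $p$-quantile of $\chi^2_r$.
4. For strong factors, $s\to\infty$, $s\log N=o(\sqrt T)$ and $s\le N^{1/2-\gamma}$ with $\gamma>0$, a bounded systematic part in the loadings changes the optimal order to $s^2\log N/T$ (Theorem 4). With fixed loadings, even exact constraints leave the $T^{-1/2}$ barrier in place (Proposition 1).

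The closest earlier ideas are those of Ward (2009) and Janson et al. (2017). Ward bounds a reconstruction error with a few withheld noiseless random measurements. Janson et al. infer the error from the spread of the singular values of an i.i.d. Gaussian design. In our setting, latent factors supply nearly noiseless measurements, but their directions must be estimated from the same data. LASSO after factor removal is studied by Fan et al. (2020), and Fan et al. (2024) test a sparse regression against a factor-augmented one. Janzing and Schölkopf (2018) use a generic orientation of the coefficients relative to the design to detect confounding.

Section 2 sets out the model, and Section 3 constructs the ball. Section 4 states the results, Section 5 evaluates the optimal constant, and Section 6 concludes. Proofs are in the appendices.

## 2 Spillovers and Withheld Constraints

Stacking the $T$ periods and omitting additional controls, the model is

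$$Y=X\beta+\epsilon,\qquad X=FA'+U. \tag{1}$$

Here $\beta\in\mathbb R^N$ collects the spillovers, $F$ is the $T\times r$ matrix of latent factors, $A$ is the $N\times r$ matrix of loadings, and $U$ contains the idiosyncratic shocks. The coefficient on the factors is $\psi=A'\beta$. This identity gives the factor-induced constraints.

To see why they are worth withholding, suppose that $A$ has independent $N(0,1)$ entries and that an estimator $b$ is independent of $A$. Then

$$\psi-A'b\mid b\ \sim\ N(0,\|b-\beta\|^2I_r).$$

The violation therefore reveals the order of the error, whatever $\beta$ is. An estimator that imposes the constraints has zero violation.

The difficulty is that $F$ is latent, so an estimator computed after removing the estimated factors still depends on $A$. We handle this by splitting the cross-section.

## 3 Estimation

### 3.1 LASSO with Withheld Constraints

Draw two disjoint sets $J_1,J_2\subset\{1,\dots,N\}$ of size $n=\tau N$, uniformly and independently of the data. For $k=1,2$, let $P_k$ contain the $r$ leading orthonormal eigenvectors of $X_{J_k}X_{J_k}'/n$. Let $\Gamma_k$ be the diagonal matrix of the corresponding eigenvalues, and put $\Pi_k=I_T-P_kP_k'$.

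Let $b_k$ be any estimator computed from $(\Pi_kX,\Pi_kY)$. Our main choice is

$$b_k\in\arg\min_b\ \|\Pi_k(Y-Xb)\|^2/2+\lambda\|b\|_1. \tag{2}$$

### 3.2 Construction of the Error Bound

Regressing $X$ and $Y$ on the estimated factors $P_k\Gamma_k^{1/2}$ gives $\hat A_k=X'P_k\Gamma_k^{-1/2}$ and $\hat\psi_k=\Gamma_k^{-1/2}P_k'Y$. Define the violation

$$V_k=(1+m)\|\hat\psi_k-\hat A_k'b_k\|^2.$$

The constant $m$ bounds the systematic part of the loadings in Assumption 1 below. It is zero for centered loadings.

The center $\hat\beta$ equals $b_1$ outside $J_1$ and $b_2$ on $J_1$. The squared radius is

$$\hat R^2=V_1/q_\alpha+\sqrt\tau\,V_2. \tag{3}$$

The second term covers the coordinates used to estimate $P_1$, which the first violation cannot check.

## 4 Theoretical Results

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathcal B_s=\{\beta:\|\beta\|_0\le s\}$, and $\omega=TN^{-\nu}$. Limits are taken as $T\to\infty$. The constants $r$, $\alpha\in(0,1)$, $\nu\ge0$, $m\ge0$ and $K\ge5$ are fixed, and $r$ and $m$ are known. A *standard Gaussian* matrix has independent $N(0,1)$ entries.

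**Assumption 1**

(i) *$F$ is nonrandom, and the eigenvalues of $F'F/T$ lie in $[1,K]$. Also $A=N^{-\nu/2}(M+G)$, where $G$ is standard Gaussian and $M$ is nonrandom with rows of squared norm at most $m$.*

(ii) *$U=U^0+K^{-1/2}Z$, where $Z$ is standard Gaussian, and $G$, $Z$ and $(U^0,\epsilon)$ are mutually independent. Moreover $E\|U\|^2\le KN$, and $E\|Uh\|^2\le KT\|h\|^2$ for every nonrandom $h$.*

(iii) *$\tau\to0$, $T/n\to0$ and $\tau^2\omega\to\infty$.*

Part (i) gives loading vectors of squared norm of order $N^{1-\nu}$, as in Dong and Yao. Treating $F$ as nonrandom amounts to conditioning on it, so its serial dependence is unrestricted. Part (ii) lets $\epsilon$ have heavy tails, load on the factors, and be correlated with $U^0$. A sequence $\tau$ satisfying (iii) exists whenever $T=o(N)$ and $N^\nu=o(T)$.

A possibly randomized ball $(\tilde\beta,R)$ is *honest* over a class of models if

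$$\liminf_{T\to\infty}\ \inf\ P(\|\tilde\beta-\beta\|\le R)\ge1-\alpha.$$

The infimum runs over the class and over all nonrandom $\beta\in\mathbb R^N$. The probability includes the draw of $G$.

**Theorem 1** *For any choice of the estimators $b_k$ in Section 3.1, the ball $(\hat\beta,\hat R)$ is honest over the models satisfying Assumption 1.*

No sparsity or restricted eigenvalue condition is needed. By the triangle inequality, $\|b-\hat\beta\|+\hat R$ is then an honest error bound for any other estimator $b$, including the constrained LASSO.

A small radius requires an accurate center, and hence further conditions.

**Assumption 2**

(i) *The rows of $U$ are independent $N(0,\Sigma_u)$, where $\Sigma_u$ has diagonal entries at most one and eigenvalues at least $\phi$. Also $\epsilon\sim N(0,\sigma^2I_T)$ is independent of $U$. The constants $\phi,\sigma>0$ are fixed.*

(ii) *$s\ge1$ and $s\log N=o(T)$.*

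In (2) we take $\lambda=(1+\eta)\sigma\sqrt{2T\ell}$, with $\eta>0$ fixed and $\log(N/s)\le\ell\le\log N$.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

(i) *Let $m=0$, use (2), and put $v_T=\sigma^2\{2(1+\eta)^2\phi^{-2}s\ell+N^\nu\}/T$. For every $z>0$,*

$$\limsup\ \sup_{\beta\in\mathcal B_s}P(\hat R^2>zv_T)\le P(\chi_r^2>zq_\alpha).$$

(ii) *Suppose that the nonzero entries of $\beta\in\mathcal B_s$ have modulus at least $2a_T$, where $a_T^2T/(s\log N)\to\infty$. Let $b_k$ be the least squares fit of $\Pi_kY$ on those columns of $\Pi_kX$ whose coefficient in (2) exceeds $a_T$ in modulus. Then $\hat R^2=O_p\{(s+N^\nu)/T\}$.*

The choice $\ell=\log N$ does not use $s$, so the ball adapts to unknown sparsity. By part (ii), one strong factor and finitely many sizable spillovers give an honest ball for the whole $N$-vector with radius $O_p(T^{-1/2})$.

For the lower bound, the *benchmark* is the model of Assumptions 1 and 2(i) with $F'F=TI_r$, $\Sigma_u=I_N$ and $M=0$. Competing balls may use $F$, $\nu$, $\sigma$ and $s$. Put

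$$v_T^*=\sigma^2\{2s\log(N/s)+N^\nu\}/T.$$

**Theorem 3** *Let Assumptions 1(iii) and 2(ii) hold, and let $z\ge1$.*

(i) *Every ball that is honest under Assumption 1 satisfies, in the benchmark,*

$$\liminf\ \sup_{\beta\in\mathcal B_s}P(R^2>zv_T^*)\ge P(\chi_r^2>zq_\alpha). \tag{4}$$

(ii) *Suppose that $s\log N+N^\nu=o(\sqrt T)$. Every ball that is honest merely in the benchmark satisfies (4) with $zv_T^*$ replaced by $zv_T^*-\sigma^2N^\nu/T$.*

Take $\phi=1$, $\ell=\log(N/s)$ and $\eta$ arbitrarily small in Theorem 2(i). It follows that the right side of (4) is the exact infimum over honest balls, for every $z\ge1$. This gives the quantile formula in the introduction. For strong factors and $s\log N=o(\sqrt T)$, part (ii) shows that knowing the laws of the errors and shocks would not improve even the constant.

The remaining results show what happens when the loadings are less random.

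**Theorem 4** *Let $m>0$, $\nu=0$ and $s\log N=o(\sqrt T)$, and let Assumption 1(iii) hold.*

(i) *Under Assumptions 1 and 2, the ball based on (2) has $\hat R^2=O_p(s^2\log N/T)$ uniformly over $\mathcal B_s$.*

(ii) *Suppose also that $s\to\infty$ and $s\le N^{1/2-\gamma}$ for a fixed $\gamma>0$. For each $p<1-\alpha$, there are an admissible $M$ and $c>0$ such that every ball that is honest under Assumption 1 satisfies*

$$\liminf\ \sup_{\beta\in\mathcal B_s}P(R^2>c\sigma^2s^2\log N/T)\ge p$$

*in the benchmark modified to have this $M$.*

The extra factor $s$ is the cost of estimating the dense functional $M'\beta$. Compare Collier et al. (2017) for the sequence model.

**Proposition 1** *Let $A$ and $F$ be nonrandom and known, let $\psi=A'\beta$ be observed, and let $T=o(N)$. Let $(U,\epsilon)$ be as in the benchmark. Every honest ball satisfies $\liminf P_{\beta=0}(R^2>w)\ge1-\alpha$ for any positive $w=o(T^{-1/2})$. If it is honest over all $(U,\epsilon)$ in Assumption 1(ii), the same holds for $w=\sigma^2/4$.*

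This adapts the testing argument of Nickl and van de Geer (2013). It shows that the averaging over loadings in Theorem 1 cannot be dropped.

## 5 Numerical Results

The quantity $2\sigma^2s\log(N/s)/T$ is the minimax squared error for an isotropic Gaussian design (Su and Candès, 2016). For strong factors, the optimal median radius of a 95% ball in the benchmark is the square root of this quantity times $(q_{0.5}/q_{0.05})^{1/2}$. Table 1 evaluates this multiplier from chi-square quantiles. We report no simulations.

Table 1: Asymptotic multiplier for the median radius.

| $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $(q_{0.5}/q_{0.05})^{1/2}$ | 10.8 | 3.7 | 2.6 | 1.9 | 1.5 |

One factor already gives the optimal rate. Further factors reduce the constant.

## 6 Conclusions

With random Gaussian loadings, withheld factor-induced constraints give an error bound that does not rely on sparsity for its validity. For centered loadings, strong factors and Gaussian shocks and errors, the bound shrinks at the sparse estimation rate, and its constant is optimal in the benchmark. The gain requires that the random part of the loadings be unrelated to the spillovers and errors. We have not treated a growing number of factors, or loadings without a Gaussian component.

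## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society 6*, 170–176.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics 37*, 1705–1732.

Cai, T. T. and Z. Guo (2018). Accuracy assessment for high-dimensional linear regression. *Annals of Statistics 46*, 1807–1836.

Carpentier, A. (2015). Implementable confidence sets in high dimensional regression. arXiv:1501.04467.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics 45*, 923–958.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, 317–366.

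Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. *Annals of Statistics 12*, 793–815.

Dong, H. and Q. Yao. Estimating spillovers under factor-induced constraints. Working paper.

Fan, J., Y. Ke, and K. Wang (2020). Factor-adjusted regularized model selection. *Journal of Econometrics 216*, 71–85.

Fan, J., Z. Lou, and M. Yu (2024). Are latent factor regression and sparse regression adequate? *Journal of the American Statistical Association 119*, 1076–1088.

Ingster, Y. I., A. B. Tsybakov, and N. Verzelen (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics 4*, 1476–1526.

Janson, L., R. F. Barber, and E. Candès (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. *Journal of the Royal Statistical Society B 79*, 1037–1065.

Janzing, D. and B. Schölkopf (2018). Detecting confounding in multivariate linear models via spectral analysis. *Journal of Causal Inference 6*(1).

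Li, K.-C. (1989). Honest confidence regions for nonparametric regression. *Annals of Statistics 17*, 1001–1008.

Manresa, E. (2013). Estimating the structure of social interactions using panel data. Manuscript, CEMFI.

Nickl, R. and S. van de Geer (2013). Confidence sets in sparse regression. *Annals of Statistics 41*, 2852–2876.

Reeves, G., J. Xu, and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Su, W. and E. Candès (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics 44*, 1038–1068.

Ward, R. (2009). Compressed sensing with cross validation. *IEEE Transactions on Information Theory 55*, 5773–5782.

Xie, X. (2023). On adaptive confidence ellipsoids for sparse high dimensional linear models. arXiv:2310.15659.

Zhang, C.-H. and J. Huang (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics 36*, 1567–1594.

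Zhou, K., K.-C. Li, and Q. Zhou (2019). Honest confidence sets for high-dimensional regression by projection and shrinkage. arXiv:1902.00535.

## Appendix A Proofs of Main Results

Upper bounds are proved along an arbitrary sequence of admissible models, which gives uniformity. We set $\sigma=1$ by scaling. The letters $c,C$ denote positive constants, and "w.p.a.1" means with probability approaching one.

Using the singular value decomposition of $F$ and rotating $M+G$, write

$$FA'=P_0D(M+G)',\qquad P_0'P_0=I_r,$$

where $D$ is diagonal and $\omega\le D_{ii}^2\le K\omega$. When treating one split, we condition on $J=J_k$ and drop the index $k$. Put

$$\Pi_0=I-P_0P_0',\quad \Theta=P_0'P,\quad \theta=\|\Pi_0P\|=\|\Pi P_0\|,\quad B=\Gamma^{-1/2}\Theta'D.$$

We will use the identity

$$\Pi-\Pi_0=\Pi P_0P_0'-PP'\Pi_0. \tag{A.1}$$

Lemmas 1–4 are stated and proved in Appendix B.

**Proof of Theorem 1:** Let $d_k=b_k-\beta$.

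*Step 1: For each $z>0$,*

$$\limsup P\big(V<z\|d_{J^c}\|^2\big)\le P(\chi_r^2\le z). \tag{A.2}$$

Condition on $(U^0,\epsilon)$ and on the parts of $G$ and $Z$ indexed by $J$. This fixes $P$ and $\Gamma$. The columns $X_j$, $j\notin J$, are then independent Gaussian vectors with common covariance $\Omega=P_0D^2P_0'+K^{-1}I$.

Condition further on $\Pi X$. This fixes $\Pi Y=\Pi X\beta+\Pi\epsilon$, and hence $d$. The vectors $P'X_j$, $j\notin J$, remain independent and Gaussian, with covariance $(P'\Omega^{-1}P)^{-1}$. Therefore $\hat\psi-\hat A'b=\Gamma^{-1/2}P'(\epsilon-Xd)$ is conditionally Gaussian with covariance

$$\|d_{J^c}\|^2\big(\Gamma^{1/2}P'\Omega^{-1}P\Gamma^{1/2}\big)^{-1}.$$

Since $\Omega^{-1}\preceq P_0D^{-2}P_0'+K\Pi_0$, Lemma 1 gives

$$\|\Gamma^{1/2}P'\Omega^{-1}P\Gamma^{1/2}\|\le\|D^{-1}\Theta\Theta'DB^{-1}\|^2+K\theta^2\|\Gamma\|\le1+m+o_p(1).$$

Here we used $\|\Theta\Theta'-I\|=\theta^2$ and the bounded condition number of $D$.

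By Anderson (1955), shifting a centered Gaussian vector, or enlarging its covariance, cannot increase its probability of lying in a centered ball. This proves (A.2).

*Step 2.* We have

$$\|\hat\beta-\beta\|^2=\|(d_1)_{J_1^c}\|^2+\|(d_2)_{J_1}\|^2.$$

By (A.2), the first term exceeds $V_1/q_\alpha$ with probability at most $\alpha+o(1)$.

Given the data and $J_2$, each index outside $J_2$ belongs to $J_1$ with probability $\tau/(1-\tau)$. By Markov's inequality, the second term is at most $\tau^{3/4}\|(d_2)_{J_2^c}\|^2$ w.p.a.1. By (A.2) with $z$ arbitrarily small, this is at most $\sqrt\tau V_2$ w.p.a.1. ■

**Proof of Theorem 2:** Put $L=s\ell$. Let $b^0$ solve (2) with $\Pi_0$ in place of $\Pi$, and set

$$d^0=b^0-\beta,\qquad e=Y-Xb^0,\qquad \Delta=b-b^0.$$

Since $\Pi_0X=\Pi_0U$, the vector $d^0$ is a function of $(\Pi_0U,\Pi_0\epsilon)$. It is therefore independent of $(G,P_0'U,P_0'\epsilon)$. Steps 1–3 prove part (i).

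*Step 1: The violation with known factors.* Given $d^0$, the vector

$$D^{-1}P_0'e=D^{-1}P_0'\epsilon-(M+G)'d^0-D^{-1}P_0'Ud^0 \tag{A.3}$$

is Gaussian with mean $-M'd^0=0$. By Lemma 2, its covariance is at most

$$\{\omega^{-1}+(1+K/\omega)\|d^0\|^2\}I_r\preceq(1+o_p(1))v_TI_r.$$

In particular, $\|P_0'e\|=O_p(\sqrt\omega)$.

*Step 2: $\|P'\Pi_0e\|=o_p(\omega^{-1/2})$.* Write $\Pi_0e=\Pi_0\epsilon-y$, where $y=\Pi_0Ud^0$ has norm $O_p(\sqrt L)$ by Lemma 2. As $P$ is independent of $\epsilon$, we have $\|P'\Pi_0\epsilon\|=O_p(\theta)=o_p(\omega^{-1/2})$.

For the term involving $y$, put $X_1=P_0'X_J$ and $X_2=\Pi_0U_J$. Let $p$ be a column of $P$, with eigenvalue $\gamma_p$. W.p.a.1, $\gamma_p\ge\omega/2$ and $\|X_2\|^2\le Cn$. The eigenvector equation then gives

$$\Pi_0p=\sum_{j\ge0}(n\gamma_p)^{-j-1}(X_2X_2')^jX_2X_1'P_0'p.$$

Hence

$$|y'p|\le\sum_{j\ge0}(n\omega/2)^{-j-1}\|X_1X_2'(X_2X_2')^jy\|.$$

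The rows of $X_1$ are centered, have covariance at most $C\omega I$, and are independent of $(X_2,y)$. On the event $\|X_2\|^2\le Cn$, the expectation of the last sum given $(X_2,y)$ is thus at most $C\|y\|/\sqrt{n\omega}$. The claim follows because $L=o(n)$.

*Step 3: Estimating the factors has a negligible effect.* The optimality conditions for $b$ and $b^0$, together with monotonicity of the subdifferential of $\|\cdot\|_1$, give

$$\|\Pi X\Delta\|^2\le(X\Delta)'(\Pi-\Pi_0)e.$$

By (A.1),

$$\|\Pi X\Delta\|^2\le\theta\|\Pi X\Delta\|\,\|P_0'e\|+\|P'X\Delta\|\,\|P'\Pi_0e\|. \tag{A.4}$$

By Lemma 2, $\Delta$ is $Cs$-sparse w.p.a.1. Hence $\|\Pi X\Delta\|^2\asymp T\|\Delta\|^2$ and

$$\|P'X\Delta\|=O_p(\sqrt{\omega L}+\theta\sqrt T)\|\Delta\|.$$

By Steps 1 and 2, the right side of (A.4) is $o_p(\sqrt T)\|\Delta\|$. Thus $\|\Delta\|=o_p(T^{-1/2})$. Since $\omega v_T\ge c(1+\omega L/T)$, it follows that $\|P'X\Delta\|=o_p(\sqrt{\omega v_T})$.

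Finally, $P'(Y-Xb)=\Theta'P_0'e+P'\Pi_0e-P'X\Delta$, so

$$\hat\psi-\hat A'b=BD^{-1}P_0'e+o_p(\sqrt{v_T}). \tag{A.5}$$

By Step 1 and $\|B\|\le1+o_p(1)$, we get $\limsup P(V_k>zv_T)\le P(\chi_r^2>z)$ for $k=1,2$ and all $z>0$. Part (i) follows from (3) and $\tau\to0$.

*Step 4: Part (ii).* The LASSO error is $o_p(a_T)$ by Lemma 2, so the selected set is $S=\operatorname{supp}(\beta)$ w.p.a.1. Given $X$, the least squares error $d_S$ on $S$ is centered Gaussian, with covariance at most $(C/T)I$ w.p.a.1. Moreover,

$$\|P'X_S\|_F\le\|P_0'X_S\|_F+\sqrt r\,\theta\|\Pi_0X_S\|=O_p(\sqrt{\omega s}+\sqrt T).$$

Therefore $\|P'(\epsilon-X_Sd_S)\|^2=O_p(1+\omega s/T)$. Dividing by $\omega$ proves the claim. ■

**Proof of Theorem 3:** In the benchmark, put $H=P_0'X/\sqrt{1+\omega}$ and $W=P_0'Y/\sqrt{1+\omega}$. Let $\mathcal D=(U_*,Y_*)$ be the coordinates of $(\Pi_0X,\Pi_0Y)$ in an orthonormal basis of the range of $\Pi_0$. The data are equivalent to $(H,W,\mathcal D)$. The matrices $H$ and $U_*$ are independent and standard Gaussian, and

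$$W=H\beta+N(0,v_0I_r),\qquad Y_*=U_*\beta+N(0,I_{T-r}),\qquad v_0=(1+\omega)^{-1},$$

with independent noise terms.

Fix $\eta\in(0,1)$, and put $L=s\log(N/s)$ and $\rho=2(1-\eta)L/T$. Let $\pi$ be the law of a vector that equals $\sqrt{\rho/s}$ on a uniformly chosen set of size $s$, and zero elsewhere. With $\beta\sim\pi$, define the following.

- $\mu$ is the posterior of $\beta$ given $\mathcal D$.
- $\mathbb P_v$ is the joint law of $\beta$ and the data when $v_0$ is replaced by $v$.
- $\mathbb Q_w$ is the law of the data when $W$ is replaced by an independent $N(0,wI_r)$ vector.

Fix $z_1>1$, and put $w_0=\rho+v_0$ and $v=z_1w_0-\rho$. By Lemma 4, the data laws under $\mathbb P_{v_0}$ and $\mathbb P_v$ are within $o(1)$ in total variation of $\mathbb Q_{w_0}$ and $\mathbb Q_{z_1w_0}$, respectively.

*Step 1: Dense alternatives that imitate $\mathbb P_v$.* Let the true coefficient be $\beta^*=\beta+\delta$, where $\delta\sim N(0,v_1I_N/N)$ is independent of $(\beta,G,U,\epsilon)$.

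For part (i), take $v_1=v$ and use the regression error $\epsilon^*=\Pi_0(\epsilon-U\delta)$. Since $v_1\to0$, we have $\|\delta\|\le1$ w.p.a.1. For each such $\delta$, the pair $(U,\epsilon^*)$ is Gaussian, and the covariance of $U$ given $\epsilon^*$ is at least $I/2$. A component $K^{-1/2}Z$ independent of $(U^0,\epsilon^*)$ can therefore be split off, so Assumption 1 holds.

Under this alternative $Y_*$ is unchanged, and $W\sim N(H\beta,vHH'/N)$ given $(\beta,H,\mathcal D)$. As $HH'/N\to I_r$ in probability, the joint law of $\beta$ and the data is within $o(1)$ of $\mathbb P_v$.

For part (ii), take $v_1=v-v_0$ and keep $\epsilon$. Let $\bar X$ stack $H$ and $U_*$. Given $(\beta,X)$, the vector $(W,Y_*)$ is Gaussian with the same mean as under $\mathbb P_v$. Its covariances under $\mathbb P_v$ and under the alternative are, respectively,

$$\Sigma_0=\operatorname{diag}(vI_r,I),\qquad \Sigma_1=\operatorname{diag}(v_0I_r,I)+v_1\bar X\bar X'/N.$$

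Computing the blocks separately, and using $v_1=o(T^{-1/2})$,

$$E\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_F^2\le C\,(N^{-1}+v_1T/N+v_1^2T)\to0. \tag{A.6}$$

By Pinsker's inequality, the joint law is again within $o(1)$ of $\mathbb P_v$.

*Step 2: Under either alternative, every center satisfies*

$$\|\tilde\beta-\beta^*\|^2\ge(1-o_p(1))(\rho+v_1).$$

Let $h$ be a data-dependent unit vector whose span contains $\tilde\beta$. Then $\|\tilde\beta-\beta^*\|^2\ge\|\beta^*\|^2-(h'\beta^*)^2$. Also $\|\beta^*\|^2=(1+o_p(1))(\rho+v_1)$. It remains to bound $h'\delta$ and $h'\beta$.

The projection of $\delta$ on the row space of $X$ has expected squared norm $v_1T/N$. Given $X$, the rest of $\delta$ is independent of the data. Hence

$$E(h'\delta)^2\le2v_1(T+1)/N=o(v_1). \tag{A.7}$$

For $h'\beta$, first replace $W$ by an independent $N(0,vI_r)$ vector. Under this law, Lemma 3 gives

$$E[(h'\beta)^2\mid\text{data}]\le\Big\|\int bb'\,d\mu\Big\|_F=\Big\{\iint(b'\tilde b)^2\,d\mu\,d\mu\Big\}^{1/2}=o_p(\rho).$$

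The likelihood ratio of $\mathbb P_v$ to this law is $\exp\{W'H\beta/v-\|H\beta\|^2/(2v)\}$. It is $O_p(1)$ under $\mathbb P_v$, because $v\ge(z_1-1)\rho$. Thus $h'\beta=o_p(\sqrt\rho)$ under $\mathbb P_v$, and by Step 1 also under the alternative.

*Step 3.* Let $\mathcal E=\{R^2\le(1-\eta)(\rho+v_1)\}$. Honesty and Steps 1 and 2 give $\mathbb Q_{z_1w_0}(\mathcal E)\le\alpha+o(1)$.

The likelihood ratio $d\mathbb Q_{w_0}/d\mathbb Q_{z_1w_0}$ is a decreasing function of $\|W\|$. By the Neyman–Pearson lemma,

$$\mathbb P_{v_0}(\mathcal E)=\mathbb Q_{w_0}(\mathcal E)+o(1)\le P(\chi_r^2\le z_1q_\alpha)+o(1).$$

Now $\rho+v_1$ equals $z_1w_0$ in part (i) and $z_1w_0-v_0$ in part (ii). Also $v_0\le N^\nu/T$, and eventually $w_0\ge(1-\eta)^2v_T^*$. Take $z_1=z/(1-\eta)^3$, bound the supremum over $\mathcal B_s$ below by the average under $\pi$, and let $\eta\downarrow0$. ■

**Proof of Theorem 4:** For (i), follow the proof of Theorem 2 with $\omega=T$. The mean in (A.3) now has norm at most

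$$\sqrt m\,\|d^0\|_1=O_p\big(s\sqrt{\log N/T}\big)=o_p(1),$$

so $\|P_0'e\|=O_p(\sqrt\omega)$ still holds. In place of Step 2, use the direct bound

$$\|P'\Pi_0e\|\le O_p(\theta)+\theta\|y\|=o_p(\sqrt{L/T}).$$

The last term of (A.4) is then $o_p(L)\|\Delta\|=o_p(\sqrt T)\|\Delta\|$. Hence (A.5) still holds, and (i) follows.

For (ii), form $r$ disjoint blocks of $\lfloor N/r\rfloor$ indices. Let the rows of $M$ in block $i$ equal $\sqrt m$ times the $i$th unit vector, and let the remaining rows be zero. In the notation of the previous proof, $H=\{T/(1+T)\}^{1/2}M'+H_0$, where $H_0$ is standard Gaussian. Thus $HH'/N\to(1+m/r)I_r$ in probability.

*Step 1: A sparse prior.* Draw $\xi\sim N(0,I_r)$. In block $i$, give the value $\xi_i\sqrt{c_0\log N/T}$ to $s'=\lfloor s/r\rfloor$ uniformly chosen coordinates of $\beta$. Set all other coordinates to zero. Then

$$W=\sqrt w\,\xi+H_0\beta+N(0,v_0I_r),\qquad w=\frac{c_0ms'^2\log N}{1+T},$$

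and $\|\beta\|^2=\rho_\xi:=c_0s'\|\xi\|^2\log N/T$. Choose $C_0$ with $P(\|\xi\|>C_0)<1-\alpha-p$, and then $c_0>0$ with $(r+1)c_0C_0^2\le\gamma$.

Fix $\xi$ with $\|\xi\|\le C_0$. We use the second moment method, as in Ingster et al. (2010) and Reeves et al. (2019). Compare the data with the reference law under which $X$, $Y_*\sim N(0,(1+\rho_\xi)I)$ and $W\sim N(\sqrt w\xi,(v_0+\rho_\xi)I)$ are independent.

Let $b,\tilde b$ be independent draws of $\beta$ given $\xi$, and put $x=b'\tilde b\in[0,\rho_\xi]$. For one row with noise variance $v$, Gaussian integration shows that the product of the two likelihood ratios has reference expectation

$$\{1-x/(v+\rho_\xi)\}^{-1}\le e^{x/v}.$$

There are $T-r$ rows with $v=1$, and $r$ rows with $v=1/(1+T)$. If the two supports share $j$ points, the product over all rows is at most $e^{(r+1)Tx}\le N^{\gamma j}$. This overlap has probability at most $(2s^2/N)^j$. The chi-square divergence is therefore at most $\sum_{j\ge1}(2N^{-\gamma})^j\to0$.

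Since $\rho_\xi\sqrt T\to0$, the reference variance $1+\rho_\xi$ may be replaced by one, at a cost of $o(1)$ in total variation.

Now average the reference law over $\xi$. It gives

$$W/\sqrt w=\xi+(a_1\|\xi\|^2+a_2)^{1/2}\zeta,$$

where $\zeta\sim N(0,I_r)$ is independent and $a_1,a_2\to0$. For fixed $\zeta$, this map of $\xi$ tends to the identity, and its derivative tends uniformly to $I_r$. By change of variables and Scheffé's lemma, $W/\sqrt w$ tends to $N(0,I_r)$ in total variation.

The data law under the sparse prior is thus within $P(\|\xi\|>C_0)+o(1)$ of the law $\mathbb Q$ under which $X$, $Y_*\sim N(0,I)$ and $W\sim N(0,wI_r)$ are independent.

*Step 2: A dense alternative.* Use the alternative from the proof of Theorem 3(i), with $\beta=0$ and $v_1=w/(1+m/r)\to0$. Its data law is within $o(1)$ of $\mathbb Q$. By (A.7) and honesty, $\mathbb Q(R^2>v_1/2)\ge1-\alpha-o(1)$. Combining this with Step 1 and $v_1\asymp s^2\log N/T$ proves (ii). ■

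**Proof of Proposition 1:** Let the true coefficient $\delta$ be the projection of a $N(0,2wI_N/N)$ vector on the kernel of $A'$. Then $\psi=0$, $Y=U\delta+\epsilon$ and $\|\delta\|^2=(2+o_p(1))w$.

If $w=o(T^{-1/2})$, the calculation in (A.6) shows that the data law is within $o(1)$ of its law at $\beta=0$. If $w=1/4$, use the error $\epsilon-U\delta$. This makes the two laws equal, and it satisfies Assumption 1(ii) when $\|\delta\|\le1$.

In both cases, the argument for (A.7) shows that every center has squared error at least $(2-o_p(1))w$. Honesty gives the result. ■

## Appendix B Proofs of Lemmas

**Lemma 1** *Under Assumption 1, the diagonal entries of $\Gamma$ lie in $[\omega/2,C\omega]$ w.p.a.1. Moreover,*

$$\theta=o_p(\omega^{-1/2}),\qquad \|B\|\le1+o_p(1),\qquad \|B^{-1}\|^2\le1+m+o_p(1).$$

**Proof of Lemma 1:** Let $\bar A$ and $\bar M$ consist of the rows of $M+G$ and $M$ indexed by $J$. Then

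$$\bar A'\bar A/n=I+\bar M'\bar M/n+o_p(1),\qquad 0\preceq\bar M'\bar M/n\preceq mI.$$

Also $\|U_J\|^2=O_p(N)=o_p(n\omega)$. Weyl's inequality for singular values gives the claim on $\Gamma$.

Substituting $P'X_J=\Theta'D\bar A'+P'U_J$ into $n\Gamma=P'X_JX_J'P$ gives

$$B(I+\bar M'\bar M/n)B'=I+o_p(1).$$

This proves both claims on $B$.

Finally, the eigenvector equation gives

$$\Pi_0P=\Pi_0U_J(\bar AD\Theta+U_J'P)(n\Gamma)^{-1}.$$

Independence of $G$ and $U$ yields $E\|U_J\bar A\|_F^2\le CTn$. Hence

$$\sqrt\omega\,\theta=O_p\{\sqrt{T/n}+1/(\tau\sqrt\omega)\}=o_p(1).\qquad■$$

The next lemma adapts standard LASSO arguments (Zhang and Huang, 2008; Bickel et al., 2009). See Bellec (2018) for the sharp constant without factors.

**Lemma 2** *Let Assumptions 1 and 2 hold, let $\beta\in\mathcal B_s$ and $L=s\ell$, and let $\tilde\Pi$ be $\Pi$ or $\Pi_0$.*

(i) *For each fixed integer $k$, uniformly over $ks$-sparse unit vectors $h$,*

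$$\|\tilde\Pi Xh\|^2=(1+o_p(1))\,T\,h'\Sigma_uh,\qquad \|P'Xh\|=O_p(\sqrt{\omega L}+\theta\sqrt T).$$

(ii) *Any solution $b$ of (2) with projection $\tilde\Pi$ satisfies $\|b-\beta\|\le(1+o_p(1))\lambda\sqrt s/(\phi T)$, and $\|b\|_0\le Cs$ w.p.a.1.*

**Proof of Lemma 2:** For a standard Gaussian $n_1\times n_2$ matrix $Z_0$, all unit vectors $h$ satisfy $\big|\|Z_0h\|-\sqrt{n_1}\big|\le\sqrt{n_2}+x$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). There are $e^{O(L)}$ supports of size $ks$. Also $L=o(T)$, and $\|\Sigma_u\|\le K$ by Assumption 1(ii).

A union bound gives the first claim of (i) for $\Pi_0$. Together with $\|M'h\|\le\sqrt{mks}$, it also gives $\|P_0'Xh\|=O_p(\sqrt{\omega L})$ uniformly. The rest of (i) follows from

$$\|P'Xh\|\le\|P_0'Xh\|+\theta\|\Pi_0Xh\|$$

and, by (A.1),

$$\|(\Pi-\Pi_0)Xh\|\le\theta(\|P_0'Xh\|+\|\Pi_0Xh\|)=o_p(\sqrt T).$$

For (ii), put $\tilde X=\tilde\Pi X$, $d=b-\beta$, $S=\operatorname{supp}(\beta)$ and $g=\tilde X'\epsilon$. Let $\lambda_0=(1+\eta/2)\sqrt{2T\ell}$ and $\bar g_j=(|g_j|-\lambda_0)_+$.

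Given $X$, the $g_j$ are centered Gaussian with variances uniformly at most $(1+o_p(1))T$. Since $Ne^{-\ell}\le s$ and $\ell\to\infty$, Gaussian tail bounds and Markov's inequality give

$$\|\bar g\|_0=o_p(s),\qquad \|\bar g\|+\|g_S\|=O_p(\sqrt{sT})=o_p(\lambda\sqrt s).$$

The optimality condition is $\tilde X'\tilde Xd=g-\lambda\zeta$, with $\zeta\in\partial\|b\|_1$. Multiplying by $d$ gives

$$\|\tilde Xd\|^2+(\lambda-\lambda_0)\|d_{S^c}\|_1\le(1+o_p(1))\lambda\sqrt s\,\|d\|. \tag{B.1}$$

Hence $\|d\|_1\le C\sqrt s\|d\|$ w.p.a.1.

Split $d$ into blocks of $ks$ coordinates, in decreasing order of modulus. The norms of all blocks after the first sum to at most $\|d\|_1/\sqrt{ks}$. By (i),

$$\|\tilde Xd\|\ge\big(\sqrt\phi-C/\sqrt k-o_p(1)\big)\sqrt T\,\|d\|,$$

where $C$ does not depend on $k$. Since $k$ is arbitrary, (B.1) gives the error bound. It also gives $\|\tilde Xd\|^2\le Cs\lambda^2/T$ w.p.a.1.

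If $b_j\ne0$ and $\bar g_j=0$, then $|\tilde X_j'\tilde Xd|\ge\lambda-\lambda_0$. By (i), having $ks$ such indices would imply

$$ks(\lambda-\lambda_0)^2\le2KT\|\tilde Xd\|^2\le Cs\lambda^2.$$

This is impossible for a large fixed $k$, which proves the sparsity bound. ■

The last two lemmas use the notation of the proof of Theorem 3. Lemma 3 is a quantitative form of the "nothing" phase studied by Reeves et al. (2019). Lemma 4 is a random projection limit in the spirit of Diaconis and Freedman (1984).

**Lemma 3** *For each $a\in(0,1)$, there is $c>0$ such that $\mu\{b:b'\beta\ge a\rho\}\le e^{-cL}$ w.p.a.1.*

**Proof of Lemma 3:** Let $S=\operatorname{supp}(\beta)$ and $\mathcal I(b)=S\cap\operatorname{supp}(b)$, so that $b'\beta=|\mathcal I(b)|\rho/s$. Let $p_b$ be the density of $N(U_*b,I)$. For $\mathcal I\subset S$, let $g_{\mathcal I}$ be the density of

$$N\big(U_*\beta_{\mathcal I},\ (1+\rho-|\mathcal I|\rho/s)I\big).$$

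All densities are evaluated at $Y_*$. We show that three inequalities hold w.p.a.1.

First,

$$\sum_b\pi(b)p_b\ge g_\emptyset/L.$$

The left side is the density of $Y_*$ given $U_*$, and $g_\emptyset$ does not depend on $\beta$. The inequality therefore fails with probability at most $1/L$.

Second,

$$\sum_b\pi(b)(N/s)^{|\mathcal I(b)|}\,p_b/g_{\mathcal I(b)}\le2^sL.$$

Given $\beta$ and the columns of $U_*$ outside $S\setminus\mathcal I(b)$, the density of $Y_*$ is $g_{\mathcal I(b)}$, and $U_*b$ is fixed. Hence $E[p_b/g_{\mathcal I(b)}\mid\beta]=1$. Also $\pi\{b:\mathcal I(b)=\mathcal I\}\le(s/N)^{|\mathcal I|}$. Markov's inequality gives the claim.

Third, for all $\mathcal I\subset S$,

$$\log(g_{\mathcal I}/g_\emptyset)\le(1-\eta)|\mathcal I|L/s+\eta aL/2.$$

To see this, put $x=|\mathcal I|\rho/s$. The left side equals

$$\frac{T-r}2\log\frac{1+\rho}{1+\rho-x}+\frac12\sum_{t=1}^{T-r}(\xi_t^2-\zeta_t^2),$$

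where the $(\xi_t,\zeta_t)$ are independent pairs of jointly normal standard variables with squared correlation $1-x/(1+\rho)$. The first term is at most $Tx/2=(1-\eta)|\mathcal I|L/s$. For $0<u\le1/2$, the second term has moment generating function

$$\{1-u^2x/(1+\rho)\}^{-(T-r)/2}\le e^{2u^2L}.$$

It therefore exceeds $\eta aL/2$ with probability at most $e^{-\eta^2a^2L/32}$. A union bound over the $2^s=e^{o(L)}$ sets $\mathcal I$ proves the claim.

By Bayes' formula, the three inequalities give $\mu\{b:|\mathcal I(b)|\ge as\}\le2^sL^2e^{-\eta aL/2}$. ■

**Lemma 4** *If $v\ge v_0$, the total variation distance between $\mathbb Q_{\rho+v}$ and the law of the data under $\mathbb P_v$ tends to zero.*

**Proof of Lemma 4:** We have $v\ge1/(2T)\ge\rho/(4L)$. Rescale $W$ and $\beta$ so that $\rho+v=1$, which gives $v\ge1/(1+4L)$. Let $\varphi_v$ be the $N(0,vI_r)$ density. The density of $W$ given $(H,\mathcal D)$ is

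$$f(x)=\int\varphi_v(x-Hb)\,d\mu(b).$$

Fix $a\in(0,1/2)$ and take $c$ from Lemma 3. Let $\mathcal G$ be the set of $b$ with $\mu\{\tilde b:\tilde b'b\ge a\rho\}\le e^{-cL}$. Since $\beta$ has law $\mu$ given $\mathcal D$, Lemma 3 gives $E\mu(\mathcal G)\to1$.

Let $f_{\mathcal G}\le f$ be the same integral restricted to $\mathcal G$. As $H$ is independent of $\mathcal D$, we have $Ef_{\mathcal G}(x)\to\varphi_1(x)$.

For the second moment, $E_H[\varphi_v(x-Hb)\varphi_v(x-H\tilde b)]$ is the density at $(x,x)$ of two standard normal $r$-vectors with cross-covariance $(b'\tilde b)I_r$. It is at most $\varphi_1(x)^2+Ca$ when $0\le b'\tilde b<a\rho$, and it is always at most $CL^r$. Therefore

$$Ef_{\mathcal G}(x)^2\le\varphi_1(x)^2+Ca+CL^re^{-cL}.$$

It follows that $\limsup E\{\varphi_1(x)-f(x)\}_+\le\sqrt{Ca}$. Since $a$ is arbitrary, this expectation tends to zero for every $x$. Its integral over $x$ is the total variation distance, which tends to zero by dominated convergence. ■
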